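\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mrm}{\mathrm}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}{\psi^{\mathrm{nom}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hop}{\mathcal{H}}
\DeclareMathOperator{\adj}{adj}

\title{Ultimate boundedness of a PMU-based state and parameter estimator under persistent excitation and small noise -- A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators that recover the states and parameters of a synchronous generator from phasor measurement units (PMUs) have to tolerate noisy data. For one such estimator, Lorenz-Meyer, Suchantke and Schiffer showed that the errors are ultimately bounded if the regressor is persistently exciting and the noise is sufficiently small. We give a short, self-contained proof of this result. It consists of an elementary phasor estimate and one bound for scalar linear differential equations, and it yields an ultimate bound proportional to the noise level. As in the original proof, the generator signals are taken to be bounded. We also make explicit that the internal voltage phasor has to stay away from zero. An example shows that neither this condition nor the smallness of the noise can be dropped.
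\end{abstract}

\section{Introduction}

\subsection{Motivation}
Stability studies of a power system require dynamic data of generators that the system operator often does not own. Recordings of phasor measurement units (PMUs) offer a way to obtain such data. The method of \cite{LM20,LM22a} does so in two stages. An algebraic observer computes the rotor angle and the internal voltage from the terminal phasors. An adaptive observer, based on immersion and invariance \cite{AKO} and on dynamic regressor extension and mixing (DREM) \cite{DREM}, then estimates the shaft speed and two mechanical parameters.

The robustness of this method was studied by Lorenz-Meyer, Suchantke and Schiffer \cite{LSS}. Their main result \cite[Corollary~1]{LSS} states that all estimation errors are ultimately bounded under persistent excitation and sufficiently small noise. Their proof, the only one known to us, treats the noisy estimator as a perturbation of the noiseless one. It expands the phasor, the internal voltage and the air-gap torque for small angles, and it tracks the perturbations of an adjugate and, by means of \cite{IR}, of a determinant. This leads to a three-dimensional time-varying system. That system is handled with the noiseless stability result of \cite{LM20}, a converse Lyapunov theorem and a perturbation lemma \cite[Theorem~4.14, Lemma~9.4]{Khalil}.

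For DREM estimators a more direct technique is known, in which all disturbances are collected in the residual of the regression, see e.g.\ \cite{WEB} and \cite[Section~II]{GL}. Closest to our argument is the work of Liu, Zhang, Liu and Buss \cite[Theorem~2]{Liu}, who use this form to bound first the parameter error and then the state error by variation of constants. We adopt the same idea. Their theorem itself does not apply here, since their state observer has a fixed Hurwitz error matrix, whereas the pole of the speed observer depends on a parameter estimate and can become unstable.

\subsection{Contributions}
We prove the main result of \cite{LSS} for the unchanged estimator, without expansions or Lyapunov functions and without invoking any of the results above. Throughout, the generator signals are bounded and the internal voltage phasor stays away from zero (Assumption~\ref{as:sg}), and the regressor extension is linear and stable (Assumption~\ref{as:H}).
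\begin{enumerate}
\item We bound the errors of the algebraic observer by the triangle inequality. The torque estimate needs no separate analysis, because the estimated states cancel from it exactly.
\item Under persistent excitation, we apply one scalar lemma to the parameter errors and then to the speed error. The resulting ultimate bound is proportional to the noise level and independent of the initial conditions. If the measured regressor is the exciting one, small noise is needed only to keep the pole of the speed observer stable.
\item We show by an example that the result fails for large noise, and that it fails for arbitrarily small noise if the internal voltage phasor may approach zero. The lower bound on this phasor is not stated in \cite{LSS}, but it cannot be omitted.
\end{enumerate}
Section~\ref{sec:model} recalls the generator model. Section~\ref{sec:main} contains the estimator and the entire proof. The example follows in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

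\section{Model of the synchronous generator}\label{sec:model}
We consider one generator of a power network for $t\ge0$. Its rotor angle $x_1$, relative shaft speed $x_2$ and quadrature-axis internal voltage $x_3$ obey the flux-decay model \cite{SP}
\begin{subequations}\label{eq:sg}
\begin{align}
\dot x_1&=x_2,\\
\dot x_2&=-\theta_1x_2+\theta_2u,\qquad u:=T_\mrm{m}-T_\mrm{e},\label{eq:swing}\\
T_\mrm{d0}'\dot x_3&=-x_3-(x_\mrm{d}-x_\mrm{d}')I_\mrm{t}\sin(x_1-\phi_\mrm{t})+E_\mrm{f}.\label{eq:flux}
\end{align}
\end{subequations}
Here $T_\mrm{m}$ and $T_\mrm{e}$ are the mechanical and the air-gap torque, $E_\mrm{f}$ is the field voltage, $T_\mrm{d0}'$ is a time constant and $x_\mrm{d},x_\mrm{d}'$ are the direct-axis reactances. The unknown vector $\bm\theta=[\theta_1\ \theta_2]^\top$ has the entries $\theta_1=\omega_\mrm{s}D/(2H)\ge0$ and $\theta_2=\omega_\mrm{s}/(2H)>0$, with damping factor $D$, inertia constant $H$ and synchronous speed $\omega_\mrm{s}$.

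The terminal voltage and current phasors are $V_\mrm{t}\ee^{\jj\theta_\mrm{t}}$ and $I_\mrm{t}\ee^{\jj\phi_\mrm{t}}$. With the stator resistance $R_\mrm{s}$ and the quadrature-axis reactance $x_\mrm{q}>0$, we set $Z_\mrm{q}:=R_\mrm{s}+\jj x_\mrm{q}$ and $\sigma:=x_\mrm{q}-x_\mrm{d}'$, and we call
\[
\pn:=V_\mrm{t}\ee^{\jj\theta_\mrm{t}}+Z_\mrm{q}I_\mrm{t}\ee^{\jj\phi_\mrm{t}}
\]
the internal voltage phasor. The stator equation, in the polar form used in \cite{LSS}, and the air-gap torque read
\begin{equation}\label{eq:stator}
\begin{split}
\pn&=|\pn|\,\ee^{\jj x_1},\\
x_3&=|\pn|-\sigma I_\mrm{t}\sin(x_1-\phi_\mrm{t}),\\
T_\mrm{e}&=\big(x_3+\sigma I_\mrm{t}\sin(x_1-\phi_\mrm{t})\big)I_\mrm{t}\cos(x_1-\phi_\mrm{t}).
\end{split}
\end{equation}

\begin{assumption}\label{as:sg}
(a) The signals $V_\mrm{t}$, $I_\mrm{t}$, $T_\mrm{m}$ and $x_2$ are bounded. (b) There is $\psi_\mrm{min}>0$ with $|\pn(t)|\ge\psi_\mrm{min}$ for all $t$.
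\end{assumption}

\begin{remark}
The proof in \cite{LSS} also rests on both parts. It uses bounds on $V_\mrm{t}$ and $I_\mrm{t}$ explicitly, and $x_2$ and $u$ are entries of a system matrix that has to be bounded for the converse Lyapunov theorem. It further treats the angle error as small when the noise is small. This is what (b) provides, and we use (b) for nothing else. Equation \eqref{eq:flux} plays no role in our proof, so the voltage regulator and the power system stabilizer are arbitrary.
\end{remark}

\section{State and parameter estimation from noisy measurements}\label{sec:main}
The estimator receives the signals
\begin{equation}\label{eq:y}
\begin{gathered}
y_1=V_\mrm{t}+w_1,\quad y_2=\theta_\mrm{t}+w_2,\quad y_3=I_\mrm{t}+w_3,\\
y_4=\phi_\mrm{t}+w_4,\quad \hat T_\mrm{m}=T_\mrm{m}+w_\mrm{Tm}.
\end{gathered}
\end{equation}
The five noises are measurable functions of time with absolute value at most $\eps$. Here $0<\eps\le\bar\eps$, where $\bar\eps$ is fixed but may be arbitrarily large. A tilde marks an estimation error, e.g.\ $\tilde x_1=\hat x_1-x_1$.

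By the \emph{data} we mean the generator parameters, the gains and filters of the estimator, the bounds in Assumption~\ref{as:sg}, the number $\bar\eps$ and, once introduced, the excitation constants in \eqref{eq:pe}. The letter $C$ denotes positive constants that depend only on the data and may change from line to line.

\subsection{Effect of the noise on the algebraic observer}
The algebraic observer evaluates \eqref{eq:stator} at the measurements. With $\psi:=y_1\ee^{\jj y_2}+Z_\mrm{q}y_3\ee^{\jj y_4}$, it is given by
\begin{equation}\label{eq:alg}
\begin{split}
\hat x_1&=\arg\psi,\\
\hat x_3&=|\psi|-\sigma y_3\sin(\hat x_1-y_4),\\
\hat T_\mrm{e}&=\big(\hat x_3+\sigma y_3\sin(\hat x_1-y_4)\big)y_3\cos(\hat x_1-y_4),
\end{split}
\end{equation}
and $\hat u:=\hat T_\mrm{m}-\hat T_\mrm{e}$. As in \cite{LSS}, the error $\tilde x_1$ is the angle between $\psi$ and $\pn$. That is, the argument is taken on a branch with $|\tilde x_1|\le\pi$, and any such value is allowed if $\psi=0$. For continuous signals and small noise, this is the usual unwrapped phase.

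\begin{proposition}\label{pro:alg}
Under Assumption~\ref{as:sg}(a), the signals $\tilde x_1$, $\tilde x_3$, $u$ and $\hat u$ are bounded by $C$. If Assumption~\ref{as:sg}(b) holds as well, then
\[
|\tilde x_1|,\ |\tilde x_3|,\ |\tilde u|\le C\eps\qquad\text{for all }t\ge0.
\]
\end{proposition}

\begin{proof}
We have $|y_1\ee^{\jj y_2}-V_\mrm{t}\ee^{\jj\theta_\mrm{t}}|\le|w_1|+V_\mrm{t}|w_2|$, and likewise for the current. Hence $|\psi-\pn|\le C\eps$.

The first factor of $\hat T_\mrm{e}$ in \eqref{eq:alg} equals $|\psi|$, and that of $T_\mrm{e}$ in \eqref{eq:stator} equals $|\pn|$. Both torques thus take the classical form of an air-gap power,
\[
\hat T_\mrm{e}=\mrm{Re}\{\psi\,y_3\ee^{-\jj y_4}\},\qquad
T_\mrm{e}=\mrm{Re}\{\pn I_\mrm{t}\ee^{-\jj\phi_\mrm{t}}\}.
\]
Corresponding phasors in these products are bounded and differ by at most $C\eps$. So $|u|,|\hat u|\le C$ and $|\tilde u|\le C\eps$.

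Since $|\tilde x_1|\le\pi$, we have $\frac2\pi|\tilde x_1|\le|\ee^{\jj\hat x_1}-\ee^{\jj x_1}|$. Multiplying by $|\pn|$ and inserting $\psi=|\psi|\ee^{\jj\hat x_1}$ gives
\[
\tfrac2\pi|\pn|\,|\tilde x_1|\le\big||\pn|-|\psi|\big|+|\psi-\pn|\le C\eps,
\]
so that $|\tilde x_1|\le C\eps$ under (b). Both claims on $\tilde x_3$ now follow from
\[
|\tilde x_3|\le|\psi-\pn|+|\sigma|\big(|w_3|+I_\mrm{t}(|\tilde x_1|+|w_4|)\big).\qedhere
\]
\end{proof}

\subsection{Effect of the noise on the adaptive observer}
Let $\lambda>0$ and $\F_m:=\lambda^2s^m/(s+\lambda)^2$ for $m=0,1,2$. These filters are proper and stable, so their zero-state responses satisfy $\sup|\F_m[v]|\le C\sup|v|$. With a single-input two-output operator $\Hop$, the DREM procedure forms
\begin{equation}\label{eq:drem}
\begin{aligned}
z&=\F_2[\hat x_1],&\bm\xi&=\begin{bmatrix}-\F_1[\hat x_1]&\F_0[\hat u]\end{bmatrix}^\top,\\
\bm Z&=\Hop[z],&\bm\Xi&=\Hop[\bm\xi^\top]\in\mathbb R^{2\times2},\\
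\mathcal Z&=\adj\{\bm\Xi\}\bm Z,&\Delta&=\det\bm\Xi.
\end{aligned}
\end{equation}
For gains $\gamma_1,\gamma_2,k>0$, the adaptive observer is
\begin{subequations}\label{eq:obs}
\begin{align}
\dot{\hat\theta}_i&=-\gamma_i\Delta(\Delta\hat\theta_i-\mathcal Z_i),\quad i=1,2,\label{eq:par}\\
\dot x_2^\mrm{I}&=-(k+\hat\theta_1)\hat x_2+\hat\theta_2\hat u,\quad
\hat x_2=x_2^\mrm{I}+k\hat x_1.\label{eq:speed}
\end{align}
\end{subequations}
The regressor $\Delta$ is persistently exciting (PE) if there are $T,\mu>0$ with
\begin{equation}\label{eq:pe}
\int_t^{t+T}\Delta^2(\tau)\,d\tau\ge\mu\qquad\text{for all }t\ge0.
\end{equation}

The initial values of the generator and of the filters $\F_m$ contribute linear combinations of $\ee^{-\lambda t}$ and $t\ee^{-\lambda t}$ to $z$ and $\bm\xi$. We call these terms \emph{transients}.

\begin{assumption}\label{as:H}
The operator $\Hop$ is linear and bounded-input bounded-output stable, i.e., $\sup|\Hop[v]|\le C\sup|v|$. Either the transients are zero, or $\Hop$ maps them to signals that tend to zero.
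\end{assumption}

The first alternative is the setting of \cite{LSS}, where transients are neglected. The second admits arbitrary initial values. It holds whenever $\Hop$ consists of stable proper transfer functions and delays, as in \cite{LM20,LM22a}.

The letter $M$ denotes constants that may depend on the data, on $\eps$ and on a bound for all initial values. For a signal $f$ and $c\in\{1,\eps\}$, we write $f\lesssim c$ if
\[
|f(t)|\le M\ \text{ for }t\ge0,\qquad |f(t)|\le Cc\ \text{ for }t\ge M.
\]
Thus $f\lesssim\eps$ says that $f$ is bounded and has the ultimate bound $C\eps$. It implies $f\lesssim1$, and it is preserved under sums and under multiplication by signals $g\lesssim1$.

The only stability argument we need is the following scalar form of a classical estimate from adaptive control, cf.\ \cite{SB} and \cite[Appendix~A]{Liu}.

\begin{lemma}\label{lem}
Let $\dot v=-a(t)v+d(t)$ with $|v(0)|\le M$, $|a|\le M$ and $d\lesssim\eps$. Suppose that
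\[
a(t)\ge0,\qquad\int_t^{t+L}a(\tau)\,d\tau\ge\nu\qquad\text{for }t\ge M,
\]
where $L,\nu>0$ depend only on the data. Then $v\lesssim\eps$.
\end{lemma}

\begin{proof}
Choose $t_1\le M$ such that the displayed conditions and $|d|\le C\eps$ hold for $t\ge t_1$. On $[0,t_1]$, Gr\"onwall's inequality gives $|v|\le M$. For $t\ge\tau\ge t_1$, the interval $[\tau,t]$ contains at least $(t-\tau)/L-1$ non-overlapping intervals of length $L$. Hence $\int_\tau^ta\ge\alpha(t-\tau)-\nu$ with $\alpha:=\nu/L$, and variation of constants yields
\[
|v(t)|\le\ee^{\nu}\big(M\ee^{-\alpha(t-t_1)}+C\eps/\alpha\big),\qquad t\ge t_1.
\]
The first summand is at most $\eps$ once $t-t_1\ge\alpha^{-1}\ln(M/\eps)$.
\end{proof}

\begin{proposition}\label{pro:ad}
Let Assumptions~\ref{as:sg} and~\ref{as:H} hold, and let the inequality in \eqref{eq:pe} hold at least for $t\ge M$. Then $\tilde\theta_1,\tilde\theta_2\lesssim\eps$. Moreover, there is $\eps^*>0$, depending only on the data, such that $\tilde x_2\lesssim\eps$ if $\eps\le\eps^*$.
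\end{proposition}

\begin{proof}
\emph{Residual.} Up to transients, $\F_1[x_1]=\F_0[x_2]$ and $\F_2[x_1]=\F_0[\dot x_2]$. By linearity and \eqref{eq:swing}, again up to transients,
\begin{equation}\label{eq:res}
\begin{split}
\bm\xi&=\begin{bmatrix}-\F_0[x_2]-\F_1[\tilde x_1]&\F_0[u]+\F_0[\tilde u]\end{bmatrix}^\top,\\
z-\bm\xi^\top\bm\theta&=\F_2[\tilde x_1]+\theta_1\F_1[\tilde x_1]-\theta_2\F_0[\tilde u].
\end{split}
\end{equation}
By Proposition~\ref{pro:alg}, the right-hand sides are bounded by $C$ and $C\eps$, respectively. We apply $\Hop$, which by Assumption~\ref{as:H} maps the transients to signals $\lesssim\eps$, and obtain
\[
\bm\Xi\lesssim1,\qquad \bm r:=\bm Z-\bm\Xi\bm\theta\lesssim\eps.
\]

\emph{Parameters.} Since $\adj\{\bm\Xi\}\bm\Xi\bm\theta=\Delta\bm\theta$, we have $\mathcal Z=\Delta\bm\theta+\adj\{\bm\Xi\}\bm r$. Hence \eqref{eq:par} becomes
\begin{equation}\label{eq:parerr}
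\dot{\tilde\theta}_i=-\gamma_i\Delta^2\tilde\theta_i+\gamma_i\Delta\,(\adj\{\bm\Xi\}\bm r)_i.
\end{equation}
Here $\Delta\lesssim1$, and the last term is $\lesssim\eps$. Lemma~\ref{lem} with $a=\gamma_i\Delta^2$, $L=T$ and $\nu=\gamma_i\mu$ gives $\tilde\theta_i\lesssim\eps$.

\emph{Speed.} As in \cite{LSS}, let $\bar x_2:=x_2^\mrm{I}+kx_1-x_2$, so that $\tilde x_2=\bar x_2+k\tilde x_1$. From \eqref{eq:swing} and \eqref{eq:speed},
\begin{align*}
\dot{\bar x}_2&=-(k+\hat\theta_1)\hat x_2+\hat\theta_2\hat u+(k+\theta_1)x_2-\theta_2u\\
&=-(k+\hat\theta_1)\bar x_2+d,\\
d&:=-k(k+\hat\theta_1)\tilde x_1-\tilde\theta_1x_2+\tilde\theta_2\hat u+\theta_2\tilde u.
\end{align*}
Each term of $d$ is a signal $\lesssim\eps$ times a signal $\lesssim1$, so $d\lesssim\eps$. Since $\theta_1\ge0$ and $\tilde\theta_1\lesssim\eps$, we have $k+\hat\theta_1\ge k-C\eps$ for $t\ge M$. With this $C$, set $\eps^*:=k/(2C)$. For $\eps\le\eps^*$, Lemma~\ref{lem} applies with $a=k+\hat\theta_1$, $L=1$ and $\nu=k/2$. Therefore $\bar x_2\lesssim\eps$, and so $\tilde x_2\lesssim\eps$.
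\end{proof}

The two propositions give the main result of \cite{LSS}. There, excitation is assumed for $\Delta$ but applied to the noiseless system. We cover both readings and denote by $\bm\Xi^\mrm{nom}$ and $\Delta^\mrm{nom}$ the signals \eqref{eq:drem} formed from $x_1$ and $u$.

\begin{corollary}\label{cor}
Consider the generator \eqref{eq:sg}, \eqref{eq:stator} with the measurements \eqref{eq:y} and the estimator \eqref{eq:alg}--\eqref{eq:obs}. Let Assumptions~\ref{as:sg} and~\ref{as:H} hold, and let $\Delta$ or $\Delta^\mrm{nom}$ be PE with constants $T,\mu$. Then there are $\eps^*,C>0$, depending only on the data, with the following property. For $\eps\le\eps^*$ and all initial values, the estimation errors are bounded on $[0,\infty)$ and
\[
|\tilde x_1|,\ |\tilde x_2|,\ |\tilde x_3|,\ |\tilde\theta_1|,\ |\tilde\theta_2|\le C\eps\qquad\text{for }t\ge M,
\]
where $M$ depends only on the data, on $\eps$ and on a bound for the initial values.
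\end{corollary}

\begin{proof}
If $\Delta$ is PE, this is the content of Propositions~\ref{pro:alg} and~\ref{pro:ad}. Let $\Delta^\mrm{nom}$ be PE instead. The first line of \eqref{eq:res}, which uses no excitation, gives $\bm\Xi\lesssim1$ and $\bm\Xi-\bm\Xi^\mrm{nom}\lesssim\eps$. Hence $\Delta^2-(\Delta^\mrm{nom})^2\lesssim\eps$. For $t\ge M$ and small $\eps$, the integral in \eqref{eq:pe} is thus at least $\mu-CT\eps\ge\mu/2$, and Proposition~\ref{pro:ad} applies with $\mu/2$ in place of $\mu$.
\end{proof}

\begin{remark}
In the absence of noise, $\eps$ may be taken arbitrarily small. Under the hypotheses of Corollary~\ref{cor}, the convergence of the noiseless estimator is therefore a consequence of the proof rather than an ingredient.
\end{remark}

\section{An example on the role of the assumptions}\label{sec:ex}
This section is not needed for the proof. It shows that Corollary~\ref{cor} becomes false if either the smallness of the noise or Assumption~\ref{as:sg}(b) is removed. The noise is chosen so that the measurements are those of a generator with negative damping.

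Let $\Hop=[1\ \ \ee^{-\pi s/2}]^\top$ and $u=\theta_2^{-1}\sin t$. For $b\in\mathbb R$, the function
\[
q_b(t):=\mrm{Im}\big\{\ee^{\jj t}/(\jj b-1)\big\}
\]
satisfies $\ddot q_b=-b\dot q_b+\theta_2u$ and $|q_b|\le1$. Take a smooth nonincreasing function $\rho$ with $0<\rho\le|Z_\mrm{q}|/2$, and set
\[
x_1=q_{\theta_1},\quad I_\mrm{t}=1,\quad\phi_\mrm{t}=0,\quad
V_\mrm{t}\ee^{\jj\theta_\mrm{t}}=\rho\,\ee^{\jj x_1}-Z_\mrm{q}.
\]
Let $x_2=\dot x_1$, define $x_3$ and $T_\mrm{e}$ by \eqref{eq:stator} and $E_\mrm{f}$ by \eqref{eq:flux}, and let $T_\mrm{m}=T_\mrm{e}+u$. This is a trajectory of the model with $|\pn|=\rho$, and it satisfies Assumption~\ref{as:sg}(a).

Fix $b<-k$ and $t_\mrm{s}\ge0$. Before $t_\mrm{s}$ there is no noise. From $t_\mrm{s}$ on, the current is measured exactly, the voltage phasor is measured as $\rho\,\ee^{\jj q_b}-Z_\mrm{q}$, and $w_\mrm{Tm}=\hat T_\mrm{e}-T_\mrm{e}=\rho(\cos q_b-\cos x_1)$. The true and the measured voltage phasor differ by at most $2\rho$ and lie in the disk of radius $|Z_\mrm{q}|/2$ about $-Z_\mrm{q}$. Hence
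\begin{equation}\label{eq:exnoise}
|w_1|,\ |w_\mrm{Tm}|\le2\rho(t_\mrm{s}),\qquad|w_2|\le4\rho(t_\mrm{s})/|Z_\mrm{q}|.
\end{equation}

As $|q_b-x_1|<\pi$, we have $\hat x_1=q_b$ and $\hat u=u$ for $t\ge t_\mrm{s}$. Thus $\bm\xi$ approaches $\mrm{Im}\{\bm c\,\ee^{\jj t}\}$ with $\bm c=\F_0(\jj)[-(b+\jj)^{-1}\ \ \theta_2^{-1}]^\top$, and its delayed copy approaches $-\mrm{Re}\{\bm c\,\ee^{\jj t}\}$. Therefore
\[
\Delta\to\mrm{Im}\{\overline{c_1}\,c_2\}=-\frac{|\F_0(\jj)|^2}{\theta_2(1+b^2)}\ne0,
\]
exponentially in $t-t_\mrm{s}$ and uniformly in $t_\mrm{s}$ and $\rho$. Likewise, $\Delta^\mrm{nom}$ tends to the same expression with $\theta_1$ in place of $b$, and $\Delta=\Delta^\mrm{nom}$ before $t_\mrm{s}$. Both regressors are thus bounded away from zero outside two intervals of fixed length. So they are PE with constants independent of $t_\mrm{s}$ and $\rho$.

After $t_\mrm{s}$, the pair $(\hat x_1,\hat u)$ solves the swing equation with the parameters $[b\ \ \theta_2]^\top$. Hence \eqref{eq:parerr} holds for the deviation of $\hat{\bm\theta}$ from this vector, with a residual that tends to zero. Lemma~\ref{lem}, applied for every $\eps>0$, gives $k+\hat\theta_1\to k+b<0$. The difference $v$ of two solutions of \eqref{eq:speed} obeys $\dot v=-(k+\hat\theta_1)v$ and so diverges unless $v(0)=0$. Consequently, $\tilde x_2$ is unbounded for all but at most one value of $x_2^\mrm{I}(0)$.

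For constant $\rho$, all hypotheses of Corollary~\ref{cor} other than $\eps\le\eps^*$ are met. If instead $\rho(t)\to0$, then Assumption~\ref{as:sg}(b) fails although $\pn$ never vanishes. By \eqref{eq:exnoise}, a late $t_\mrm{s}$ then produces divergence with arbitrarily small noise, along one fixed trajectory and with fixed excitation constants.

\section{Conclusion}\label{sec:concl}
The ultimate boundedness result of \cite{LSS} follows from a phasor estimate and three scalar linear differential equations. For bounded generator signals, an internal voltage phasor bounded away from zero, a persistently exciting regressor and small noise, all estimation errors are eventually at most a constant multiple of the noise level. The restriction on the noise is a property of the observer itself, since a biased damping estimate can destabilize the speed estimate.

\end{document}
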